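# On the Cost of Using a Covariance Function as a Higher Order Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel that is admissible for mean integrated square error has a nonnegative Fourier transform, as a covariance function does. The classical minimum variance kernels do not. We determine what this requirement costs. Among Shannon series with $N$ lags that are covariance functions and kernels of order at least $2q$, where $1\le q\le N$, we find the unique one with the least value at the origin and show that it is admissible. We solve the same problem for kernels supported in a ball of $\mathbb R^d$. For Shannon series, the requirement raises the least value of $\int K^2$ by an amount of exact order $q^{1/3}N^{-5/6}(N-q+1)^{-1/6}$, uniformly in $N$ and $q$. For kernels on $[-1,1]$, the relative increase is of exact order $q^{-2/3}$. Their least value at the origin is $\frac2\pi(q+bq^{1/3})+o(q^{1/3})$ as $q\to\infty$, where $b\approx0.9962$ is given by the zeros of the Airy function.

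## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a square integrable density $f$, and let $f_n(x)=(nh)^{-1}\sum_iK((x-X_i)/h)$ for an even, square integrable kernel $K$. Writing $\hat K(t)=\int K(u)e^{2\pi itu}du$, the mean integrated square error is
$$
MISE(f_n)=\int\{1-\hat K(ht)\}^2|\hat f(t)|^2dt+\frac1n\int\hat K(ht)^2\{1-|\hat f(t)|^2\}dt. \tag{1}
$$
For smooth $f$, the first term is small when $\hat K$ is flat at the origin. For bounded $\hat K$, the second equals $R(K)/(nh)+O(1/n)$, where $R(K)=\int K^2$. Replacing the negative values of $\hat K$ by zero lowers both integrands. Indeed, Cline (1988) showed that a kernel is admissible exactly when $0\le\hat K\le1$.

Das, Dutta and Srivastava (2020) proposed covariance functions as higher order kernels, and obtained closed forms by truncating Shannon's series. We use their class with an arbitrary number of lags.

**Definition 1.** For integers $1\le q\le N$, let $\mathcal K_{N,q}$ be the class of functions
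$$K(u)=\sum_{|j|\le N}K(j)\,\mathrm{sinc}(\pi(u-j)),\qquad K(-j)=K(j)\in\mathbb R,$$
for which $G(\phi)=\sum_jK(j)e^{2ij\phi}$ equals $1+O(\phi^{2q})$ at the origin. Let $\mathcal K^+_{N,q}$ be the subclass with $G\ge0$.

Here $\hat K(t)=G(\pi t)$ for $|t|\le1/2$, and $\hat K=0$ elsewhere. Thus $\mathcal K^+_{N,q}$ consists of the covariance functions in $\mathcal K_{N,q}$, and we call $G$ the spectral density. Such a series need not be integrable, so its order is read from $G$, or equivalently from the moments of the sequence $K(j)$. We have
$$
K(0)=\frac1\pi\int_0^\pi G,\qquad R(K)=\sum_jK(j)^2=\frac1\pi\int_0^\pi G^2. \tag{2}
$$

Das et al. take $N=q$, leave $K(0)$ free, and choose it to minimize $R(K)$. Their class consists of the spectral densities $1-c\sin^{2q}\phi$. With $\tau_j=4^{-j}\binom{2j}j$, the minimum occurs at $c=\tau_q/\tau_{2q}>1$, so the optimal kernel is not a covariance function. This raises the question studied here. *How small can $K(0)$ and $R(K)$ be for a kernel of order $2q$ that remains a covariance function?*

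Without the sign constraint, $R(K)$ is minimized by the filter of Savitzky and Golay (1964). On $[-1,1]$ it is minimized by a Legendre kernel (Gasser, Müller and Mammitzsch, 1985; Berlinet, 1993). With the constraint, the results known to us concern $q=1$. The least $K(0)$ is then given by Fejér's (1916) inequality. On a ball it is given by the solution of Turán's problem (Siegel, 1935; Gorbachev, 2001; Kolountzakis and Révész, 2003). The least $R(K)$ on $[-1,1]$ is the constant $0.5746\ldots$ of Green's autoconvolution problem (White, 2024). Its extremal function was recently described by Bondarenko, Ortega-Cerdà and Seip (2026) and by Ortega-Cerdà, Radchenko and Seip (2026). Kravitz and Steinerberger (2021) and Gaitán, Garzón and Madrid (2026) optimize the smoothness of averages with nonnegative Fourier transform, without higher order moment conditions.

The quadrature method that we use for $K(0)$ is classical in one-sided approximation (Bojanic and DeVore, 1966). Ghanem and Frappier (1998) gave the Bessel formula with a multiple node. Gorbachev, Ivanov and Tikhonov (2020, Remark 2.1) derive that formula using a squared Bessel function times a Taylor polynomial, which is the form our extremal functions take. The contributions here are the resulting kernels, their admissibility, and above all the comparison with the unconstrained optimum for all orders.

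In Section 2 we construct the covariance kernels with least $K(0)$. In Section 3 we find the cost of the constraint in variance and give a consequence for linear smoothers. Section 4 lists values for small orders. All proofs are in the Appendix.

## 2 Construction of the Extremal Covariance Kernel

Put $m=N-q+1$. Let $\cos\phi_k$, with $0<\phi_1<\dots<\phi_m<\pi$, be the zeros of the Gegenbauer polynomial $C_m^{(q)}$. Let $\lambda_k>0$ be the weights of the Gauss formula
$$
\int_0^\pi E(\cos\phi)\sin^{2q}\phi\,d\phi=\sum_{k=1}^m\lambda_kE(\cos\phi_k),\qquad\deg E\le2m-1. \tag{3}
$$
Define
$$\omega_k=\frac{\lambda_k}{\sin^{2q}\phi_k},\qquad\alpha_{N,q}=1-\frac1\pi\sum_{k=1}^m\omega_k,\qquad P(x)=\prod_{k=1}^m\Big(1-\frac x{\sin^2\phi_k}\Big).$$
Since the zeros are symmetric, $P(\sin^2\phi)=\{C_m^{(q)}(\cos\phi)/C_m^{(q)}(1)\}^2$. Write $1/P(x)=\sum_{j\ge0}b_jx^j$ near the origin.

**Theorem 1.** *Let $1\le q\le N$, and let $K^*$ be the Shannon series with spectral density*
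$$G^*(\phi)=P(\sin^2\phi)\sum_{j=0}^{q-1}b_j\sin^{2j}\phi .$$
*Then $K^*\in\mathcal K^+_{N,q}$, its order is exactly $2q$, and $0\le G^*\le1$. Every $K\in\mathcal K^+_{N,q}$ satisfies $K(0)\ge\alpha_{N,q}$, with equality if and only if $K=K^*$.*

For $q=1$, $G^*$ is Fejér's kernel and $\alpha_{N,1}=1/(N+1)$. For $N=q$, we get $G^*=1-\sin^{2q}\phi$ and $\alpha_{q,q}=1-\tau_q$.

### 2.1 Compactly Supported Covariance Kernels

Let $\mathcal C_{d,q}$ be the class of real, continuous, positive definite functions on $\mathbb R^d$ that vanish outside the unit ball, integrate to one, and have zero moments of degrees $1,\dots,2q-1$. For these we put $G(\xi)=\int K(u)e^{2i\xi\cdot u}du$. Let
$$\nu=q-1+d/2,\qquad j_\nu(z)=\Gamma(\nu+1)(2/z)^\nu J_\nu(z),\qquad j_\nu(z)^{-2}=\sum_{k\ge0}B_kz^{2k}.$$
Let $w$ be the probability density proportional to $(1-4|u|^2)^{q-1}$ on $|u|\le1/2$.

**Theorem 2.** *For all $d,q\ge1$, the unique minimizer of $K(0)$ over $\mathcal C_{d,q}$ is*
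$$K^*_q=\sum_{k=0}^{q-1}B_k\Big(-\frac{\nabla^2}4\Big)^k(w*w),\qquad\text{with}\qquad G_q^*(\xi)=j_\nu(|\xi|)^2\sum_{k=0}^{q-1}B_k|\xi|^{2k}.$$
*Its order is exactly $2q$, and $0\le G_q^*\le1$.*

## 3 Variance of the Density Estimator

Let $V^0_{N,q}$ and $V^+_{N,q}$ be the minima of $R(K)$ over $\mathcal K_{N,q}$ and $\mathcal K^+_{N,q}$. As in the classical theory of minimum variance kernels, the comparison is made at equal length and equal order, and the bias constant is not optimized. Theorem 1 and (2) give
$$
V^0_{N,q}\le V^+_{N,q}\le R(K^*)\le\alpha_{N,q}. \tag{4}
$$

Let $0<a_1<a_2<\cdots$ be the zeros of $\mathrm{Ai}(-z)$, and let $I(z)=\int_{-\infty}^z\mathrm{Ai}(-t)dt$. Put
$$\kappa=\lim_{J\to\infty}\Big\{a_J-\sum_{k=1}^J\frac1{\mathrm{Ai}'(-a_k)^2}\Big\},\qquad\gamma=2^{-2/3}\int_{-\infty}^\infty\{I(z)-1\}_+^2\,dz .$$
The existence of the limit is proved below, and numerically $\kappa\approx1.2551$. We have $\gamma>0$ because $I(a_1)=1.274\ldots>1$.

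**Theorem 3.** *Suppose that $q\to\infty$ and $N-q\to\infty$, at any relative rate. Put $\theta=\arcsin(q/N)$ and $\delta=\{\tan\theta/(2N^2)\}^{1/3}$. Then*
$$V^0_{N,q}=\frac2\pi\{\theta+o(\delta)\},\qquad\alpha_{N,q}=\frac2\pi\{\theta+\kappa\delta+o(\delta)\},$$
*and*
$$\gamma+o(1)\le\frac\pi{2\delta}\,(V^+_{N,q}-V^0_{N,q})\le\kappa+o(1).$$

The same order holds with no restriction on the parameters.

**Theorem 4.** *Let $\Delta=q^{1/3}N^{-5/6}(N-q+1)^{-1/6}$. There are absolute constants $0<c<C$ such that, for all $1\le q\le N$,*
$$c\,\Delta\le V^+_{N,q}-V^0_{N,q}\le\alpha_{N,q}-V^0_{N,q}\le C\Delta .$$

Thus the constraint always costs something, and $K^*$ attains the least possible excess variance up to an absolute factor. Since $K^*$ is admissible, the same bounds hold when the minimum is taken over admissible kernels only. We do not identify the minimizer of $R$ over $\mathcal K^+_{N,q}$, nor prove that the normalized variance excess in Theorem 3 converges.

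For kernels on $[-1,1]$, let $A_q$ and $W_q^+$ be the infima of $K(0)$ and $R(K)$ over $\mathcal C_{1,q}$. Without positive definiteness and continuity, $R$ is minimized by the Legendre kernel $K^0_q$, with value $W_q^0=2q^2\tau_q^2=2q/\pi+O(1)$.

**Corollary 1.** *As $q\to\infty$,*
$$A_q=\frac2\pi\big\{q+2^{-1/3}\kappa\,q^{1/3}+o(q^{1/3})\big\}.$$
*There are absolute constants $0<c<C$ such that $c\,q^{-2/3}\le W_q^+/W_q^0-1\le C\,q^{-2/3}$ for all $q\ge1$.*

The bounds also apply in equispaced regression, to smoothers that need not be translation invariant. The trace of a smoother is its number of degrees of freedom.

**Corollary 2.** *Let $1\le q\le N$. Let $S$ be a real symmetric, positive semidefinite $n\times n$ matrix with $S_{kl}=0$ for $|k-l|>N$. Suppose that $S$ fixes $(p(1),\dots,p(n))^T$ for every polynomial $p$ of degree less than $q$. Then*
$$\operatorname{tr}S\ge n\alpha_{N,q},\qquad\operatorname{tr}S^2\ge nV^+_{N,q}.$$
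*For $n>N$, some such $S$ has all eigenvalues in $[0,1]$ and $\operatorname{tr}S=n\alpha_{N,q}+N(1-\alpha_{N,q})$.*

For comparison, polynomial regression on disjoint blocks of $N+1$ points uses $q/(N+1)$ degrees of freedom per observation. When $q\to\infty$ and $q/N\to0$, the optimum is asymptotically $2/\pi$ times this.

## 4 Performance at Small Orders

By Theorem 2, $A_q=\sum_{k<q}4^{-k}B_k\int(w^{(k)})^2$. This gives Table 1, whose last column bounds $W_q^+/W_q^0$ from above.

**Table 1.** Kernels supported on $[-1,1]$.

| Order $2q$ | $W_q^0$ | $A_q$ | $A_q/W_q^0$ |
|---|---|---|---|
| 2 | $1/2$ | $1$ | 2.00 |
| 4 | $9/8$ | $9/5$ | 1.60 |
| 6 | $225/128$ | $125/49$ | 1.45 |
| 8 | $1225/512$ | $3.2785\ldots$ | 1.37 |

The extremal kernel of order two is the triangular kernel. That of order four is
$$K_2^*(u)=\tfrac35\big(3-3|u|-10u^2+12|u|^3-2|u|^5\big),\qquad|u|\le1,$$
and $R(K_2^*)\approx1.380$. Twicing the triangular kernel on $[-1/2,1/2]$ also gives an admissible kernel of order four on $[-1,1]$, but with $K(0)=8/3$ and $R\approx1.892$.

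## 5 Appendix

We drop the subscripts $N,q$. We use two facts from Szegő (1975). First, by his (4.7.11), the function $y=\sin^\lambda\phi\;C_l^{(\lambda)}(\cos\phi)$ satisfies
$$
y''+\{(l+\lambda)^2-\lambda(\lambda-1)/\sin^2\phi\}\,y=0. \tag{5}
$$
Second, put $y_1=\sin^q\phi\;C_m^{(q)}(\cos\phi)/C_m^{(q)}(1)$. By his (15.3.2),
$$
\omega_k\,y_1'(\phi_k)^2\ \text{ does not depend on }k. \tag{6}
$$

**Lemma 1.** *If $U$ is a polynomial of degree at most $2N+1$ whose derivatives of orders $1,\dots,q-1$ vanish at $\pm1$, then*
$$
\int_0^\pi U(\cos\phi)d\phi=\frac{\pi\alpha}2\{U(1)+U(-1)\}+\sum_{k=1}^m\omega_kU(\cos\phi_k). \tag{7}
$$
*Moreover,*
$$
\phi_J\le\frac{\pi\alpha}2+\sum_{k\le J}\omega_k\le\phi_{J+1},\qquad1\le J<m. \tag{8}
$$

**Proof.** Formula (7) holds for constants by the definition of $\alpha$, and for odd $U$ by symmetry. Subtracting a constant and a multiple of $\int_0^t(1-s^2)^{q-1}ds$, we may assume $U(\pm1)=0$. Then $U=(1-t^2)^qE$ with $\deg E\le2m-1$, and (3) applies.

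For (8) we follow the Chebyshev–Markov–Stieltjes argument. Put $t_k=\cos\phi_k$, and fix $1\le J\le m$ and $\epsilon\in\{0,1\}$. Let $U$ be the polynomial of degree at most $2N$ determined by the following $2N+1$ conditions:

- $U=1$ at $1,t_1,\dots,t_{J-1}$, $\ U(t_J)=\epsilon$, and $U=0$ at $t_{J+1},\dots,t_m,-1$;
- $U'(t_k)=0$ for $k\ne J$;
- the derivatives of orders $1,\dots,q-1$ vanish at $\pm1$.

Of the $m+1$ gaps between consecutive nodes, $m$ have equal end values, and each of these contains a zero of $U'$. This accounts for $2(q-1)+(m-1)+m=2N-1$ zeros of $U'$. Hence there are no others, and those in $(-1,1)$ are simple.

So $U(\cos\phi)$ decreases across the remaining gap, and its maxima and minima alternate on either side. It therefore lies above the indicator of $[0,\phi_J]$ if $\epsilon=1$, and below it if $\epsilon=0$. Now (7) gives
$$\frac{\pi\alpha}2+\sum_{k<J}\omega_k\le\phi_J\le\frac{\pi\alpha}2+\sum_{k\le J}\omega_k.\qquad\square$$

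**Proof of Theorem 1.** Put $x=\sin^2\phi$. The product form of $P$ shows that every $b_j$ is positive. Thus $G^*\ge0$, it has degree $m+q-1=N$ in $x$, and $G^*=1-b_qx^q+O(x^{q+1})$. So $K^*\in\mathcal K^+$ and its order is exactly $2q$.

For $K\in\mathcal K$ we have $G(\phi)=U(\cos\phi)$, where $U$ is even, $\deg U\le2N$, and $(1-t^2)^q$ divides $1-U$. By (7),
$$K(0)=\alpha+\frac1\pi\sum_k\omega_kG(\phi_k).$$
Hence $K^*(0)=\alpha$, and $K(0)\ge\alpha$ whenever $G\ge0$. Equality forces a double zero of $U$ at every $t_k$. The difference between $U$ and the polynomial of $K^*$ then has $2m+2q=2N+2$ zeros, so it vanishes.

It remains to prove $G^*\le1$. Since $y_1^2=x^qP(x)$, the $\pi$-periodic meromorphic function $(1-G^*)/y_1^2$ is regular at $0$ and tends to zero as $|\operatorname{Im}\phi|\to\infty$. At $\phi_k$, the function $G^*/y_1^2$ is regular, and $y_1''(\phi_k)=0$ by (5). So the principal part there is $y_1'(\phi_k)^{-2}(\phi-\phi_k)^{-2}$. Liouville's theorem gives
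$$1-G^*(\phi)=\sum_{k=1}^m\Big\{\frac{y_1(\phi)}{y_1'(\phi_k)\sin(\phi-\phi_k)}\Big\}^2\ge0.\qquad\square$$

**Proof of Theorem 2.** Let $\zeta_1<\zeta_2<\cdots$ be the positive zeros of $J_\nu$. The product $j_\nu(z)=\prod(1-z^2/\zeta_k^2)$ shows that every $B_k$ is positive. The transform of $w$ is $j_\nu(|\xi|)$, so the distribution $K_q^*$ is supported in the unit ball and has transform $G_q^*$. This transform is nonnegative, is $O(|\xi|^{-d-1})$ at infinity, and equals $1-B_q|\xi|^{2q}+\cdots$ at the origin. Thus $K_q^*\in\mathcal C_{d,q}$ and its order is exactly $2q$.

Regard $G_q^*$ as a function of $z=|\xi|$. Positivity of the $B_k$ gives $G_q^*\le1$ on $[0,\zeta_1)$. The maximum of $|J_\nu|$ on $(0,\infty)$ is attained at some $z_0<\zeta_1$ (Watson, 1944, §15.31). Since $2q-2<2\nu$, $G_q^*$ is $J_\nu^2$ times a positive decreasing function. Hence $G_q^*(z)\le G_q^*(z_0)\le1$ for $z\ge z_0$.

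We use the following Gauss formula (Frappier and Olivier, 1993; Grozev and Rahman, 1995; see Gorbachev et al., 2020, Lemma 2.1). There are weights $\eta_k>0$ such that
$$\int_0^\infty F(z)z^{2\nu+1}dz=\sum_k\eta_kF(\zeta_k)$$
for every even entire $F$ of exponential type at most $2$ for which the integral converges absolutely.

If $K\in\mathcal C_{d,q}$, then $G$ is even, nonnegative and integrable, and $K(0)=\pi^{-d}\int G$. Note that $2\nu+1=2q+d-1$. For almost every unit vector $e$, the formula applies to $F(z)=z^{-2q}(G-G_q^*)(ze)$ and gives
$$\int_0^\infty(G-G_q^*)(ze)\,z^{d-1}dz=\sum_k\eta_k\zeta_k^{-2q}G(\zeta_ke)\ge0 .$$
Integrating over $e$ yields $K(0)\ge K_q^*(0)$.

If equality holds, then for almost every $e$ the function $F$ has double zeros at all $\pm\zeta_k$, so $F/j_\nu^2$ is entire. We have $F(z)=O(e^{2|\operatorname{Im}z|})$. On the circles $|z|=(\zeta_k+\zeta_{k+1})/2$ with $k$ large, Bessel asymptotics give $|j_\nu(z)|^2\ge c|z|^{-2\nu-1}e^{2|\operatorname{Im}z|}$. Thus $F/j_\nu^2$ is a polynomial. Integrability of $F(z)z^{2\nu+1}$ forces it to vanish, so $G=G_q^*$. $\square$

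Next we describe the unconstrained minimizer. Let $K^0$ minimize $R$ over $\mathcal K_{N,q}$, and let $g$ be its spectral density. Then
$$
\int_0^\pi g(\phi)\sin^{2q}\phi\,E(\cos\phi)\,d\phi=0\quad\text{for all even }E\text{ with }\deg E\le2m-2. \tag{9}
$$
Consequently $R(K)-V^0=\pi^{-1}\int_0^\pi(G-g)^2$ for $K\in\mathcal K$. With $g_-=\max(-g,0)$, this gives
$$
V^+-V^0\ge\frac2\pi\int_0^{\pi/2}g_-^2. \tag{10}
$$

**Lemma 2.** *(a) We have $g'=-y_2/\sin\phi$, where $y_2$ is a multiple of $\sin^{2q}\phi\;C^{(2q)}_{2m-1}(\cos\phi)$ that is positive just to the right of $0$. Its zeros $\psi_1<\dots<\psi_m=\pi/2$ in $(0,\pi/2]$ satisfy $(-1)^kg(\psi_k)>0$.*

*(b) We have $V^0=\sum_{j<q}v_j$ and $\sum_{j\le N}v_j=1$, where*
$$v_j=\frac{(4j+1)\,\tau_j^2\,\tau_{N-j}}{(2N+2j+1)\,\tau_{N+j}}.$$

**Proof.** (a) Write $g'=\sin^{2q-1}\phi\,F(\cos\phi)$, with $F$ odd and $\deg F\le2m-1$. Let $O$ be an odd polynomial of degree at most $2m-3$. The derivative of $\sin^{2q+1}\phi\,O(\cos\phi)$ is one of the test functions in (9). Integration by parts gives
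$$\int_0^\pi\sin^{4q}\phi\,F(\cos\phi)\,O(\cos\phi)\,d\phi=0.$$
So $F$ is a multiple of $C^{(2q)}_{2m-1}$, and it is nonzero because $g\equiv1$ violates (9).

Thus $g$ has exactly $m$ intervals of monotonicity in $[0,\pi/2]$. It changes sign at least $m$ times there, since otherwise some $E(\cos\phi)$ in (9) would have the same sign as $g$. Each interval therefore contains one sign change in its interior. As $g(0)=1$, the assertions follow.

(b) Let $p_k$ be the orthonormal polynomials for counting measure on $\{-N,\dots,N\}$. By least squares, $K^0(j)=\sum_{k<2q}p_k(0)p_k(j)$. Hence $V^0=K^0(0)=\sum_{j<q}p_{2j}(0)^2$, while the complete sum $\sum_{j\le N}p_{2j}(0)^2$ is one. The recurrence coefficients of these discrete Chebyshev polynomials are
$$\beta_k=\frac{k^2\{(2N+1)^2-k^2\}}{4(4k^2-1)}.$$
Therefore $p_{2j}(0)^2=(2N+1)^{-1}\prod_{i\le j}\beta_{2i-1}/\beta_{2i}=v_j$. $\square$

**Lemma 3.** *Assume the conditions of Theorem 3, and let $r\in\{1,2\}$. For suitable $D_r=D_r(N,q)>0$,*
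$$y_r(\theta+\delta s)/D_r\to\mathrm{Ai}(-r^{2/3}s)$$
*in $C^1$ on compact sets. For each fixed $k$, the $k$th positive zero of $y_r$ is $\theta+\delta\{r^{-2/3}a_k+o(1)\}$.*

**Proof.** Put $\rho=\sqrt{N^2-q^2}$, so that $\delta^3=q/(2N^2\rho)$. Then
$$
\Big(\frac\delta{\tan\theta}\Big)^3\le\frac1{2q^2},\qquad(\delta\tan\theta)^3\le\frac1{2(N-q)^2},\qquad(\rho\delta)^3\ge\frac{\min(q,N-q)}4. \tag{11}
$$
So $\sin(\theta+\delta s)\sim\sin\theta$ and $\cos(\theta+\delta s)\sim\cos\theta$, uniformly for bounded $s$.

By (5), $y_r''+Q_ry_r=0$ with
$$Q_r(\phi)=(rN+1)^2-rq(rq-1)/\sin^2\phi.$$
We have $\delta^2Q_r(\theta)=O(\delta^2N^2/q)=O(1/(\rho\delta))\to0$ and $\delta^3Q_r'(\theta+\delta s)\to r^2$. Hence
$$
\delta^2Q_r(\theta+\delta s)\to r^2s\quad\text{uniformly on compact sets.} \tag{12}
$$

The function $Q_r$ increases on $(0,\pi/2)$. For each $\varepsilon>0$ it is therefore eventually negative on $(0,\theta-\varepsilon\delta]$. On that interval $y_r$ is positive, increasing and convex.

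Choose $D_r$ so that the value and derivative at $s=0$ have the same Euclidean norm as those of $\mathrm{Ai}(-r^{2/3}s)$. By continuous dependence for differential equations, every subsequence has a further subsequence converging in $C^1$ on compact sets to a solution of $Y''+r^2sY=0$. This solution is nonnegative and nondecreasing on $(-\infty,0)$, hence bounded there. So it equals $\mathrm{Ai}(-r^{2/3}s)$.

The limit has simple zeros, and $y_r$ has no zeros in $(0,\theta-\varepsilon\delta]$. The last assertion follows. $\square$

**Proof of Theorem 3.**

*Step 1: the value $V^0$.* Stirling's formula gives $\tau_j=\{\pi(j+\frac14)\}^{-1/2}\{1+O((j+1)^{-2})\}$. Hence, for $j<N$,
$$v_j=\frac2{\pi\sqrt{N^2-j^2}}\Big\{1+O\Big(\frac1{(j+1)^2}+\frac1{N-j}\Big)\Big\}.$$
By monotonicity, the main terms with $j<q$ sum to $2\theta/\pi+O(1/\rho)$. The errors sum to
$$O\Big(\rho^{-1}+N^{-1/2}\sum_{j<q}(N-j)^{-3/2}\Big)=O(1/\rho).$$
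By (11), $1/\rho=o(\delta)$.

*Step 2: the value $\alpha$.* Put $e_k=\mathrm{Ai}'(-a_k)^{-2}$. By (6) and Lemma 3, $\omega_k/\omega_1\to e_k/e_1$ for each $k$. By (8), $\omega_2\le\phi_3-\phi_1=O(\delta)$. So every subsequence has a further subsequence along which $\omega_k/\delta\to\Lambda e_k$ for all $k$, with a single $\Lambda\ge0$.

Subtracting (8) for $J=1$ from (8) for general $J$ and passing to the limit gives
$$a_J-a_2\le\Lambda\sum_{k=2}^Je_k\le a_{J+1}-a_1 .$$
The standard asymptotics (Olver et al., 2010, §9.9) are $a_k\sim(3\pi k/2)^{2/3}$, $e_k\sim\pi a_k^{-1/2}$ and $a_{k+1}-a_k\to0$. They imply $\sum_{k\le J}e_k\sim a_J$, so $\Lambda=1$. Thus $\omega_k/\delta\to e_k$ along the whole sequence.

Using (8) again, for every $J$ all limit points of $(\pi\alpha/2-\theta)/\delta$ lie in
$$\Big[\,a_J-\sum_{k\le J}e_k,\ \ a_{J+1}-\sum_{k\le J}e_k\,\Big].$$
The lengths of these intervals tend to zero. So the limit defining $\kappa$ exists, and $(\pi\alpha/2-\theta)/\delta\to\kappa$. With (4) and Step 1, this also gives the upper bound for $V^+-V^0$.

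*Step 3: the lower bound.* Fix $L>0$ and put $\phi_*=\theta-L\delta$. On $(0,\phi_*]$, the function $-Q_2(\phi)\sin\phi$ is positive and decreasing. Also $y_2=-y_2''/Q_2$ and $y_2'(0)=0$. Therefore
$$
0\le\int_0^{\phi_*}\frac{y_2}{\sin\phi}\,d\phi\le\frac{y_2'(\phi_*)}{|Q_2(\phi_*)|\sin\phi_*}\sim\frac{D_2\delta}{\sin\theta}\cdot\frac{2^{2/3}|\mathrm{Ai}'(2^{2/3}L)|}{4L},
$$
by Lemma 3 and (12). The last factor tends to zero as $L\to\infty$. Since $1-g(\phi)=\int_0^\phi y_2/\sin$, Lemma 3 now gives
$$1-g(\theta+\delta s)=M\{I(2^{2/3}s)+o(1)\},\qquad M=2^{-2/3}D_2\delta/\sin\theta,$$
uniformly on compact sets.

Evaluate this at $\psi_k$. By Lemma 2(a), $M\{I(a_k)+o(1)\}$ exceeds one for odd $k$ and is less than one for even $k$. Since $I(a_k)\to\int_{\mathbb R}\mathrm{Ai}=1$, we conclude that $M\to1$. Thus
$$
g(\theta+\delta s)\to1-I(2^{2/3}s)\quad\text{uniformly on compact sets.} \tag{13}
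$$
The lower bound follows from (10) and Fatou's lemma. $\square$

**Proof of Theorem 4.** For each single pair $(N,q)$, we have $V^+>V^0$ by (10) and Lemma 2(a). If the theorem failed, there would be a sequence with $N\to\infty$ along which $(V^+-V^0)/\Delta\to0$ or $(\alpha-V^0)/\Delta\to\infty$. After passing to a subsequence, one of three cases holds. We exclude each.

*Case 1: $q\to\infty$ and $m\to\infty$.* Here $\rho^2\asymp Nm$, so $\delta\asymp\Delta$, and Theorem 3 applies.

*Case 2: $q$ is fixed.* Here $\Delta\asymp1/N$. The Mehler–Heine formula (Szegő, 1975, Theorem 8.1.1) gives $P(\sin^2(z/N))\to j_{q-1/2}(z)^2$ locally uniformly in $\mathbb C$. Hence $b_kN^{-2k}\to B_k$ and $G^*(z/N)\to G_q^*(z)$, where $d=1$.

By Szegő's (7.33.6), $P(\sin^2\phi)=O((N\phi)^{-2q})$ on $(0,\pi/2]$. So $G^*(z/N)=O(\min(1,z^{-2}))$ for $0<z\le N\pi/2$, and dominated convergence gives
$$
N\alpha_{N,q}\to A_q. \tag{14}
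$$

Next, $NK^0(j)$ is a polynomial in $j/N$ of degree less than $2q$. The moment equations determining it are Riemann sums for those determining the Legendre kernel $K_q^0$. Its coefficients therefore converge to those of $K_q^0$, and
$$
g(z/N)\to g_q(z):=\int_{-1}^1K_q^0(u)e^{2izu}du\quad\text{locally uniformly.} \tag{15}
$$
By the Christoffel–Darboux formula, $uK_q^0(u)$ is a multiple of the Legendre polynomial of degree $2q-1$. Hence $K_q^0(1)\ne0$. Since $g_q(z)=K_q^0(1)\sin(2z)/z+O(z^{-2})$, the function $g_q$ takes negative values.

Now (10) and (15) show that $\liminf N(V^+-V^0)>0$, while (14) gives $\alpha-V^0=O(1/N)$.

*Case 3: $m$ is fixed.* Here $\Delta\asymp N^{-1/2}$. By Lemma 2(b),
$$\alpha-V^0\le1-V^0=\sum_{j=q}^Nv_j=O(N^{-1/2}).$$
For the lower bound, put $t=\sqrt q\cos\phi$ and write $1-g=(1-t^2/q)^qE_q(t^2)$, with $\deg E_q<m$. After multiplication by $\sqrt q$, the linear equations (9) for $E_q$ converge, by dominated convergence, to the nonsingular system
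$$\int_{\mathbb R}\{1-e^{-t^2}E(t^2)\}\,e^{-t^2}t^{2i}\,dt=0,\qquad0\le i<m.$$
So $g\to1-e^{-t^2}E(t^2)$ locally uniformly in $t$. The limit is nonzero and orthogonal to $e^{-t^2}$, so it takes negative values. By (10), $\liminf\sqrt q\,(V^+-V^0)>0$. $\square$

**Proof of Corollary 1.** Lemma 2(b) gives
$$NV^0_{N,q}\to\sum_{j<q}(2j+\tfrac12)\tau_j^2=2q^2\tau_q^2=W_q^0\qquad(N\to\infty).$$
Since $0\le G_q^*\le1$, we have $W_q^+\le A_q$. Multiply the upper bound in Theorem 4 by $N$ and use (14). This gives $W_q^+-W_q^0\le Cq^{1/3}$.

For $K\in\mathcal C_{1,q}$, the difference $K-K_q^0$ is orthogonal to $K_q^0$ on $[-1,1]$. By Plancherel's theorem,
$$W_q^+-W_q^0\ge\frac2\pi\int_0^\infty(g_q)_-^2,$$
and the right side is positive for each $q$ by Case 2 above.

By (14) and (15), choose $N=N(q)\ge q^2$ so large that $|N\alpha_{N,q}-A_q|\le1/q$ and $|g(z/N)-g_q(z)|\le1/q$ on $[0,2q]$. Then $N\theta=q+o(1)$ and $N\delta\sim(q/2)^{1/3}$. Theorem 3 gives the expansion of $A_q$, and (13) gives
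$$\liminf_{q\to\infty}\,(q/2)^{-1/3}\int_0^\infty(g_q)_-^2\ge\gamma>0.$$
Dividing the two bounds on $W_q^+-W_q^0$ by $W_q^0\asymp q$ completes the proof. $\square$

**Proof of Corollary 2.** Put $K(j)=n^{-1}\sum_kS_{k,k+j}$, and let $e_\phi=(e^{2il\phi})_{l=1}^n$. Then $G(\phi)=n^{-1}e_\phi^*Se_\phi\ge0$.

Let $p_\phi$ be the Taylor polynomial of $e_\phi$ in $\phi$ of degree $q-1$. Its entries are polynomial in $l$ of degree less than $q$, so $Sp_\phi=p_\phi$. By symmetry of $S$,
$$1-G(\phi)=n^{-1}(e_\phi-p_\phi)^*(I_n-S)(e_\phi-p_\phi)=O(\phi^{2q}).$$
Thus $K\in\mathcal K^+_{N,q}$. We have $\operatorname{tr}S=nK(0)$, and the Cauchy–Schwarz inequality gives $\operatorname{tr}S^2\ge nR(K)$. Both lower bounds follow.

For the last assertion, the Fejér–Riesz theorem and $G^*\le1$ give $1-G^*(\phi)=|T(e^{2i\phi})|^2$. Here $T$ is a real polynomial of degree at most $N$ with a zero of order $q$ at $1$. Let $H$ be the $(n-N)\times n$ matrix whose rows are the successive shifts of the coefficient vector of $T$.

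The matrix $H$ annihilates polynomials of degree less than $q$, and $\|H\|\le\max_{|z|=1}|T(z)|\le1$. So $S=I_n-H^TH$ satisfies all the conditions and has its eigenvalues in $[0,1]$. Its trace is $n-(n-N)(1-\alpha)=n\alpha+N(1-\alpha)$. $\square$
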